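# The Price of a Query Budget in Mode Estimation with Partial Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Annotation campaigns usually receive their budget before any data are seen. Arnal, Cabannes and Perchet studied how to find the mode of a distribution on $m$ classes from yes/no questions about hidden samples. They obtained four rates from entropy coding, elimination and truncation, with a number of queries that depends on the distribution. We determine what remains of each rate when this number is prescribed. The entropy rate can be kept up to a universal constant. For the elimination, truncated search and set elimination rates, the smallest possible worst-case loss in the error exponent is a factor asymptotic to $\frac12\ln\ln m$, $\ln\ln m$ and $\frac32\ln\ln m$ respectively. We also characterize, through a summability condition, how much the last two rates must be weakened to hold independently of $m$.

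## 1. Introduction

Partial annotations save effort because a learner can stop examining a sample once it looks irrelevant. Arnal, Cabannes and Perchet (2024), hereafter ACP, made this precise for mode estimation. They identify a sample only down to the depth that the mode occupies in a coding tree, and they ignore classes that have fallen behind. The resulting rate has no direct dependence on the number of classes.

Both savings rest on estimates, which can be wrong. An algorithm that chooses when to stop can then ask more questions, whereas an algorithm with a budget cannot. ACP describe the two settings by a common coefficient, and remark that bounds can usually be converted from one to the other. This paper computes the exact asymptotic cost of that conversion.

### 1.1 The Budgeted Mode Estimation Problem

Let $\mathcal Y$ be a set of $m\ge2$ classes. Let $\mathcal P_m$ be the set of distributions on $\mathcal Y$ that have a unique mode and are not point masses. Given $p\in\mathcal P_m$, we list the classes as $y_1,\dots,y_m$ so that the masses $p_i=p(y_i)$ satisfy $p_1>p_2\ge\dots\ge p_m$.

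Independent samples $Y_1,Y_2,\dots$ are drawn from $p$ and kept hidden. A *query* consists of an index $j$ and a set $S\subset\mathcal Y$, and returns $\mathbf 1\{Y_j\in S\}$. Queries may be adaptive and randomized, and may return to any earlier sample.

**Problem 1.** Given a budget $T$, make at most $T$ queries and output a class $\hat y$, so that $\mathbb P_p(\hat y\neq y_1)$ is as small as possible.

Our algorithms respect the budget on every run. Our lower bounds hold even if it is only respected in expectation under each $p$.

### 1.2 Related Work

The model is that of ACP, whose lower bound counts samples and does not address the number of queries each sample needs. Mode estimation under other kinds of feedback was studied by Shah et al. (2020) and Jain et al. (2021).

The closest results concern $K$-armed bandits, where Carpentier and Locatelli (2016) proved that a fixed budget costs a factor of order $\ln K$. Komiyama et al. (2022) and Degenne (2023) formalized this loss as a worst-case ratio of exponents, and Goldberger (2026) obtained a lower bound of this order for all one-parameter exponential families. Those bounds do not transfer to Problem 1, where one query involves many classes and the loss turns out to be exponentially smaller. The general conversion from fixed confidence to fixed budget of Balagopalan et al. (2026) loses a factor logarithmic in $T$, so it does not give a positive error exponent.

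Several of our tools are borrowed. The product form of transcript probabilities is standard in communication-constrained estimation (Barnes et al., 2020). The passage to a static design follows Degenne (2023). One of our two hard families lifts a candidate above a ladder of gaps, as in Carpentier and Locatelli (2016) and Goldberger (2026). Our algorithm estimates frequencies by random hashing (Cormode and Muthukrishnan, 2005; Acharya et al., 2021). It ends with a version of Successive Rejects (Audibert et al., 2010), analyzed by comparing the leader with all survivors at once, as in Wang et al. (2023).

More broadly, hedging between many shallow examinations and a few deep ones recalls Hyperband (Li et al., 2018). Our summability condition resembles the role of Kraft's inequality in universal codes for the integers (Elias, 1975).

### 1.3 Performance Metrics

Let $L=\log_2(1/p_1)$, which we call the *depth* of the mode, and let $H=\sum_ip_i\log_2(1/p_i)$. Then $0<L\le H\le\ell$, where $\ell=\log_2m$. Following ACP, set
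$$\Delta_i^2=-\ln\big(1-(\sqrt{p_1}-\sqrt{p_i})^2\big)\quad(i\ge2),\qquad\Delta_1=\Delta_2 .$$
Each of their algorithms reaches error $\delta$ with about $\alpha(p)\ln(1/\delta)$ expected queries as $\delta\to0$. The coefficients $\alpha$ are recalled in Table 1. They hold up to constant factors when $p_1$ is bounded away from $1$.

The budgeted counterpart of such a guarantee is an error of order $\exp(-T/\alpha(p))$. For an algorithm defined for every budget $T$, let
$$R(p)=\liminf_{T\to\infty}-\frac1T\ln\mathbb P_p(\hat y\ne y_1)$$
be its error exponent. The *price* of a coefficient $\alpha$ is
$$\rho_m(\alpha)=\inf_{\text{algorithms}}\ \sup_{p\in\mathcal P_m}\ \frac1{\alpha(p)R(p)} .$$
It is the factor by which $\alpha$ must be inflated before a single budgeted algorithm attains it on all distributions.

Throughout, $\epsilon\in(0,1/20]$ is a sufficiently small number. The notation $O(\cdot)$ hides universal constants, and $O_\epsilon(\cdot)$ hides constants that depend only on $\epsilon$.

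### 1.4 Summary of Contributions

| Method of ACP | Coefficient | Price under a budget |
|---|---|---|
| Adaptive Search | $\alpha_{\rm AS}=\Delta_2^{-2}(1+H)$ | $O(1)$ |
| Elimination | $\alpha_{\rm E}=\Delta_2^{-2}+\sum_ip_i\Delta_i^{-2}\log_2(1/p_i)$ | $\sim\frac12\ln\ln m$ |
| Truncated Search | $\alpha_{\rm TS}=\Delta_2^{-2}(1+L)$ | $\sim\ln\ln m$ |
| Set Elimination | $\alpha_{\rm SE}=\Delta_2^{-2}+L\sum_ip_i\Delta_i^{-2}$ | $\sim\frac32\ln\ln m$ |

*Table 1. The coefficients of ACP and their prices. The leading constants refer to the formulas as written. The orders of growth do not depend on this normalization.*

**Theorem 1 (Prices).** *We have $\sup_m\rho_m(\alpha_{\rm AS})<\infty$ and, as $m\to\infty$,*
$$\frac{\rho_m(\alpha_{\rm E})}{\ln\ln m}\to\frac12,\qquad\frac{\rho_m(\alpha_{\rm TS})}{\ln\ln m}\to1,\qquad\frac{\rho_m(\alpha_{\rm SE})}{\ln\ln m}\to\frac32 .$$

Thus truncation and elimination each have a price, and the two prices add up. To see where they come from, suppose that we aim at an error $e^{-\lambda/\alpha(p)}$ and that the data look almost uniform.

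*Truncation.* A mode of depth $d$ may have been missed by bad luck. To rule this out at the required level, about $\lambda/d$ samples must receive a $d$-th question. Doing so for every $d\le\ell$ costs $\lambda\ln\ell$ queries.

*Elimination.* Following $k$ classes of mass $1/m$ costs about $1+k\ell/m$ queries per sample. Discarding classes therefore stops helping once $k\le m/\ell$. The harmonic sum familiar from bandits runs only from $m/\ell$ to $m$, and gives $\ln\ell$ in place of $\ln m$.

One may prefer to weaken the coefficient in a way that depends on the mode alone. For a nondecreasing function $\psi:\{1,2,\dots\}\to[1,\infty)$, write $\psi\alpha$ for the coefficient $p\mapsto\psi(\lceil L\rceil)\alpha(p)$, and set
$$\Psi(x)=\sum_{1\le d\le x}\frac1{d\,\psi(d)} .$$
For $\psi\equiv1$ we have $\Psi(\ell)=\ln\ln m+O(1)$.

**Theorem 2 (Rates free of $m$).** *Let $\alpha$ be $\alpha_{\rm TS}$ or $\alpha_{\rm SE}$. Then $\sup_m\rho_m(\psi\alpha)<\infty$ if and only if $\Psi(\infty)<\infty$. When the series diverges, $\rho_m(\psi\alpha_{\rm TS})\sim\Psi(\log_2m)$.*

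For example, the factor $L$ in the truncated rate can be replaced by $L\ln^2L$ uniformly in $m$, but not by $L\ln L$.

The proofs have three parts.

1. A reduction of every algorithm to a family of depth profiles subject to one linear constraint (Section 2).
2. Two hard families of distributions that use up disjoint ranges of depths (Section 3).
3. An algorithm that matches the resulting bounds, leading constants included (Sections 4 and 5).

## 2. Depth Profiles

An algorithm can interleave its questions in complicated ways. For lower bounds, it is enough to record the set of classes that remain possible for each sample at the end.

**Proposition 3 (Static design).** *Consider any algorithm, and let $q\in\mathcal P_m$ have full support and satisfy $R(q)>0$. There are weights $w(A)\ge0$, indexed by the nonempty subsets of $\mathcal Y$, such that*
$$\sum_{A\ni y}w(A)=1\quad\text{for all }y,\qquad\qquad\sum_Aw(A)q(A)\log_2\frac1{q(A)}\le1,\tag{1}$$
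*and such that every $p\in\mathcal P_m$ with full support and a mode different from that of $q$ satisfies*
$$R(p)\le\sum_Aw(A)q(A)\ln\frac{q(A)}{p(A)} .\tag{2}$$

We define the *depth profile* of a class $y$ by
$$\phi_y(s)=\sum_{A\ni y}w(A)\min\Big\{1,\frac{2^{-s}}{q(A)}\Big\},\qquad s\ge0 .$$
It is nonincreasing in $s$. Informally, $T\phi_y(s)$ counts the samples that would be examined down to depth $s$ if they were equal to $y$. We test the profiles against the perturbations $q^{y,t}=(q+t\delta_y)/(1+t)$, where $\delta_y$ is the point mass at $y$.

**Corollary 4.** *For every $s_0\ge0$,*
$$\sum_yq(y)\int_{s_0}^\infty\phi_y(s)\,ds\le1+2^{1-s_0} .\tag{3}$$
*If $y$ is not the mode of $q$ and is the unique mode of $q^{y,t}$, then*
$$R(q^{y,t})\le\sum_{A\ni y}w(A)\min\Big\{t,\frac{t^2}{2q(A)}\Big\} .\tag{4}$$

### 2.1 Proofs

*Proof of Proposition 3.* Fix $T$. Let $J$ be the set of indices queried at least once. For $j\in J$, let $A_j$ be the set of classes consistent with all the answers about $Y_j$.

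Given the internal randomness of the algorithm, a complete sequence of answers determines $J$ and the sets $A_j$. It occurs exactly when $Y_j\in A_j$ for all $j\in J$, so its probability under $p$ is $\prod_{j\in J}p(A_j)$. Define
$$w_T(A)=\frac{\mathbb E_q|\{j\in J:A_j=A\}|}{T\,q(A)} .$$
By the product formula, the laws of the pair (internal randomness, answers) satisfy
$$\mathrm{KL}(\mathbb P_q\|\mathbb P_p)=T\sum_Aw_T(A)q(A)\ln\frac{q(A)}{p(A)} .\tag{5}$$
Given the internal randomness, the complete answer sequences form a prefix code, whose entropy is at most its expected length. Hence $\mathbb E_q\sum_{j\in J}\log_2(1/q(A_j))\le T$, which is the inequality in (1).

Given the internal randomness and the answers, each $Y_j$ with $j\in J$ has law $q(\cdot\mid A_j)$. Moreover, the event $\{j\in J\}$ is independent of $Y_j$, because the run does not involve $Y_j$ before its first query. Therefore
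$$Tq(y)\sum_{A\ni y}w_T(A)=\sum_j\mathbb P_q(j\in J,\ Y_j=y)=q(y)\,\mathbb E_q|J| .$$
As $\mathbb E_q|J|\le T$, we may add $1-\mathbb E_q|J|/T$ to $w_T(\mathcal Y)$. This gives the equalities in (1), and changes neither (5) nor the inequality in (1).

The weights now lie in $[0,1]$, so they converge to some $w$ along a subsequence of budgets. Let $F$ be the event that the output is the mode of $q$. By data processing,
$$\mathrm{KL}(\mathbb P_q\|\mathbb P_p)\ge\mathbb P_q(F)\ln\frac1{\mathbb P_p(F)}-\ln2 .$$
We have $\mathbb P_q(F)\to1$, and $F$ is an error under $p$. Dividing by $T$ and passing to the limit along the subsequence gives (2). ∎

*Proof of Corollary 4.* By (1), the numbers $w(A)q(A)$ sum to one. For $D\ge0$,
$$\int_{s_0}^\infty\min\{1,2^{D-s}\}\,ds=\int_{s_0-D}^\infty\min\{1,2^{-v}\}\,dv\le D+2^{1-s_0} .$$
Take $D=\log_2(1/q(A))$, average with the weights $w(A)q(A)$, and use (1). This proves (3).

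For $p=q^{y,t}$, the right side of (2) equals
$$\ln(1+t)-\sum_{A\ni y}w(A)q(A)\ln\Big(1+\frac t{q(A)}\Big)\le\sum_{A\ni y}w(A)\Big[t-q(A)\ln\Big(1+\frac t{q(A)}\Big)\Big] .$$
The bound $\ln(1+x)\ge\max\{0,x-x^2/2\}$ for $x\ge0$ gives (4). ∎

### Aside on Full Identification

Although $\alpha_{\rm AS}$ has a bounded price, the Adaptive Search algorithm itself does not attain it under a budget. Consider any algorithm that fully identifies the samples it touches. Completing one last unfinished sample does not change its exponent.

Its weights $w$ vanish outside the singletons and $\mathcal Y$. By (1), the singletons share a common weight, which is at most $1/H(q)$. Take $q$ with full support and all masses at most $2/m$. Then either $R(q)=0$, or (2) gives $R(p)\le\mathrm{KL}(q\|p)/(\ell-1)$.

Let $p=\eta q+(1-\eta)\delta_y$, where $\eta=\ell^{-2}$ and $y$ is not the mode of $q$. For large $m$,
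$$\mathrm{KL}(q\|p)\le\ln(1/\eta),\qquad H(p)=o(1),\qquad e^{-\Delta_2^2}\le\eta+2\sqrt{2\eta/m}\le2\eta .$$
Hence $\alpha_{\rm AS}(p)R(p)\le(1+o(1))/\ell$. Full identification thus loses a factor of at least $(1-o(1))\log_2m$, whatever code it uses.

## 3. Spikes and Near Ties

We now apply Corollary 4 around one almost uniform distribution. Large perturbations of it constrain the profiles at small depths, and tiny perturbations constrain them at large depths.

**Theorem 5 (Lower bounds).** *For $m$ large enough in terms of $\epsilon$,*
$$\begin{aligned}\rho_m(\psi\alpha_{\rm TS})&\ge(1-O(\epsilon))\,\Psi(\ell)-O_\epsilon(1),\\ \rho_m(\alpha_{\rm E})&\ge(\tfrac12-O(\epsilon))\ln\ell-O_\epsilon(1),\\ \rho_m(\alpha_{\rm SE})&\ge(\tfrac32-O(\epsilon))\ln\ell-O_\epsilon(1).\end{aligned}$$

In the perturbations used for the first bound, the mode is heavier than every other class by a power of $m$. Their difficulty comes entirely from the unknown depth.

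### 3.1 Proofs

Identify $\mathcal Y$ with $\{1,\dots,m\}$, and define
$$a=\epsilon^{-3},\qquad\gamma_i=\epsilon^2(i/m)^a,\qquad q(i)=\frac{1-\gamma_i}Z,\qquad Z=\sum_j(1-\gamma_j) .$$
The mode of $q$ is $1$, and every mass lies between $(1-\epsilon^2)/m$ and $1/((1-\epsilon^2)m)$. The hypothesis of each lemma below implies $R(q)>0$, so the profiles $\phi_i$ are defined.

**Lemma 6 (Spikes).** *If $R(p)\ge1/(\rho\,\psi\alpha_{\rm TS}(p))$ for all $p\in\mathcal P_m$, then*
$$\rho\sum_iq(i)\int_{1/\epsilon}^{\epsilon\ell}\phi_i(s)\,ds\ge(1-O(\epsilon))\Psi(\ell)-O_\epsilon(1) .$$

*Proof.* Let $i\ge2$ and $s\in[1/\epsilon,\epsilon\ell]$. Put $t=2^{-s}$ and $p=q^{i,t}$, so that $m^{-\epsilon}\le t\le\epsilon$.

Class $i$ has mass at least $(1-\epsilon)t$. For large $m$, every other class has mass at most $2/m\le\epsilon^2p(i)$. So $p$ has mode $i$, with $L\le s+1$ and
$$\Delta_2^2\ge(\sqrt{p_1}-\sqrt{p_2})^2\ge(1-\epsilon)^3t .$$
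It follows that $\alpha_{\rm TS}(p)\le(1+O(\epsilon))s/t$. By (4), $R(p)\le t\phi_i(s)$. Therefore
$$\rho\,\phi_i(s)\ge\frac{1-O(\epsilon)}{s\,\psi(\lceil s\rceil+1)} .$$

For $s\in(d-2,d-1]$, the denominator is at most $d\psi(d)$. Integrating over $s$ recovers every term of $\Psi(\ell)$, except possibly those with $d\le1/\epsilon+2$ or $\epsilon\ell<d\le\ell$. These terms sum to $O_\epsilon(1)$. Finally, $\sum_{i\ge2}q(i)\ge1-\epsilon$. ∎

**Lemma 7 (Near ties).** *If $R(p)\ge1/(\rho\,\alpha_{\rm E}(p))$ for all $p\in\mathcal P_m$, then*
$$\rho\sum_iq(i)\int_{\epsilon\ell}^{\ell}\phi_i(s)\,ds\ge(\tfrac12-O(\epsilon))\ln\ell-O_\epsilon(1) .$$

*Proof.* Let $m/(\epsilon\ell)\le i\le m$, so that $i\ge1/\epsilon$ for large $m$. Put
$$G=\gamma_i/\epsilon\le\epsilon,\qquad t=(1+\epsilon)G/Z,\qquad p=q^{i,t} .$$
With $Z'=Z(1+t)=(1+O(\epsilon))m$, we have
$$p(i)=\frac{1+G}{Z'},\qquad p(i)-p(j)=\frac G{Z'}\big(1+\epsilon(j/i)^a\big)\quad(j\ne i) .$$
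Thus $p$ has mode $i$, and all its masses are $(1+O(\epsilon))/m$.

The quantity $\Delta^{-2}$ attached to a class $j\neq i$ is at most
$$\frac{4p(i)}{(p(i)-p(j))^2}\le(1+O(\epsilon))\frac{4m}{G^2}\big(1+\epsilon(j/i)^a\big)^{-2} .$$
The choice of $a$ gives
$$\sum_{j\ge1}\big(1+\epsilon(j/i)^a\big)^{-2}\le i\int_0^\infty\frac{dv}{(1+\epsilon v^a)^2}\le i\Big(1+\frac{\epsilon^{-2}}{2a-1}\Big)\le(1+\epsilon)i .$$
Adding the term of the mode itself and the leading term $\Delta_2^{-2}$, we get
$$\alpha_{\rm E}(p)\le(1+O(\epsilon))\frac{4m}{G^2}\Big(1+\frac{\ell(i+1)}m\Big)\le(1+O(\epsilon))\frac{4\ell i}{G^2} .$$

Every nonempty $A$ has $q(A)\ge(1-\epsilon^2)2^{-\ell}$, so $1/q(A)\le(1+O(\epsilon))\,m\min\{1,2^{-\ell}/q(A)\}$. By (4),
$$R(p)\le\frac{t^2}2\sum_{A\ni i}\frac{w(A)}{q(A)}\le(1+O(\epsilon))\frac{G^2}{2m}\,\phi_i(\ell) .$$
Multiplying the last two displays gives $\rho\,\phi_i(\ell)\ge(1-O(\epsilon))\,m/(2\ell i)$.

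Since $\phi_i$ is nonincreasing, the left side in the lemma is at least
$$(1-O(\epsilon))\sum_{m/(\epsilon\ell)\le i\le m}\frac1{2i}=(\tfrac12-O(\epsilon))\big(\ln(\epsilon\ell)+O(1)\big).\qquad∎$$

*Proof of Theorem 5.* By (3) with $s_0=1/\epsilon$,
$$\sum_iq(i)\int_{1/\epsilon}^{\ell}\phi_i(s)\,ds\le1+\epsilon .$$
The first two bounds follow from Lemmas 6 and 7 respectively.

For the third, note that $\alpha_{\rm SE}\le\min\{\alpha_{\rm TS},\alpha_{\rm E}\}$. An algorithm with $R\ge1/(\rho\,\alpha_{\rm SE})$ therefore satisfies both hypotheses, with $\psi\equiv1$. The two lemmas concern the same profiles on non-overlapping intervals, so their conclusions can be added. ∎

## 4. Depth Search

Lemma 6 indicates how many samples should reach each depth. We follow this indication to estimate $L$, with random questions in place of a learned coding tree.

For the rest of the paper, fix a target
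$$\beta\in\{\alpha_{\rm AS},\ \alpha_{\rm E},\ \psi\alpha_{\rm TS},\ \psi\alpha_{\rm SE}\},$$
with the convention $\psi\equiv1$ in the first two cases. In all cases $\beta\ge\psi\alpha_{\rm SE}$. Let $u=-\ln(1-p_1)$. Since $\Delta_2^2\le\Delta_i^2\le u$,
$$\alpha_{\rm SE}\ge(1+L)\sum_ip_i\Delta_i^{-2}\ge\frac{1+L}u,\qquad\alpha_{\rm AS}\ge\alpha_{\rm E}\ge\frac{1+H}u .\tag{6}$$

The algorithms take a parameter $\lambda$, assumed large in terms of $m$ and $\epsilon$, so that rounding errors are absorbed in $O(\lambda)$. We call an event *negligible* if its probability is at most $Me^{-\lambda/\beta(p)}$, where $M$ depends only on $m$ and $\epsilon$. The concentration inequalities we use are stated in Appendix A.1.

Distributions that are very close to a point mass are handled separately, by a test described in Appendix A.2.

**Lemma 8 (Dominant mode).** *There is a test that makes $O(\lambda)$ queries and either outputs a class or abstains. Outside a negligible event, it does not output a wrong class, and it outputs $y_1$ if $u\ge16$.*

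We may therefore assume $u<16$. As $p_1\ge u/(1+u)$, this gives
$$p_1\le u\le17p_1 .\tag{7}$$

### 4.1 Random Questions

A *random question* asks whether a sample belongs to a fresh, uniformly random subset of $\mathcal Y$. Let $A_j^d$ be the set of classes consistent with $d$ random questions about $Y_j$. It contains $Y_j$, and it contains any other given class with probability $2^{-d}$.

> **Algorithm 1: Depth Search**
>
> **Data:** sample sizes $n_1\ge n_2\ge\cdots$ and widths $r_1,r_2,\dots$
>
> For $d=1,2,\dots$:
> 1. Ask one more random question about each of $Y_1,\dots,Y_{n_d}$.
> 2. Say that level $d$ *fires* if some set $S$ with $|S|\le r_d$ meets $A_j^d$ for at least $4r_d2^{-d}n_d$ indices $j\le n_d$.
>
> **Result:** the first level $\hat d$ that fires.

Choose an integer $K=K(\epsilon)\ge9$ such that $\theta=2^{2-K}$ satisfies $2\theta+\theta\ln(1/\theta)\le\epsilon$. Write $d'=\max\{1,d-K\}$. The schedule depends on the target, and comes with a level $d^*$ that is used only in the analysis.

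- For $\psi\alpha_{\rm TS}$ and $\psi\alpha_{\rm SE}$, we use the *depth schedule*
$$r_d=1,\qquad n_d=\Big\lceil\frac{\lambda}{(1-\epsilon)\,d'\psi(d')}\Big\rceil,\qquad d^*=\lceil L\rceil+K .$$
- For $\alpha_{\rm AS}$ and $\alpha_{\rm E}$, we use the *entropy schedule*
$$r_d=2^{\lfloor d/2\rfloor},\qquad n_d=\Big\lceil\frac{2^{14}\lambda}{d^2}\Big\rceil,\qquad d^*=4\lceil H\rceil+6 .$$

By (6), both schedules satisfy
$$d^*\le(K+1)\,u\,\beta(p) .\tag{8}$$

**Theorem 9 (Depth search performance).** *Assume $u<16$. Outside a negligible event, Algorithm 1 stops with $L-5<\hat d\le d^*$. It has then made $O(\lambda)$ queries under the entropy schedule, and at most $(1+O(\epsilon))\lambda\Psi(\ell)+O_\epsilon(\lambda)$ queries under the depth schedule.*

The entropy schedule can afford summable sample sizes because low entropy provides a second signal. Half of the mass sits on at most $2^{2H}$ classes, and such a set is much harder to miss than a single light class.

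### 4.2 Proofs

We draw the questions of all levels in advance, so that the firing of each level is defined whether or not the algorithm reaches it.

*Early firing.* Let $d\le L-5$ and $|S|\le r_d$. The set $S$ meets $A_j^d$ with probability at most $p(S)+|S|2^{-d}\le2r_d2^{-d}$, independently over $j$. By (A2), a union bound and (7), level $d$ fires with probability at most
$$2^m\exp\big(-\tfrac23r_d2^{-d}n_d\big)\le2^m\exp\big(-\tfrac{64}3p_1r_dn_d\big)\le2^m\exp(-u\,r_dn_d) .$$
Under the depth schedule, $r_dn_d\ge\lambda/((1+L)\psi(\lceil L\rceil))$. Under the entropy schedule, $r_d\ge d/2$ gives $r_dn_d\ge\lambda/(1+H)$. In both cases the event is negligible by (6), and there are at most $\ell$ such levels.

*Late firing, depth schedule.* At level $d^*$ the threshold is at most $\theta p_1n_{d^*}$. Every sample equal to $y_1$ counts for $S=\{y_1\}$. By (A3), the level fails to fire with probability at most $\exp(-n_{d^*}\mathrm{kl}(\theta p_1,p_1))$. Using $p_1\le u$ and $(1-x)\ln(1-x)\ge-x$,
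$$\begin{aligned}\mathrm{kl}(\theta p_1,p_1)&=\theta p_1\ln\theta+(1-\theta p_1)\ln(1-\theta p_1)+(1-\theta p_1)u\\&\ge u\big(1-2\theta-\theta\ln(1/\theta)\big)\ge(1-\epsilon)u .\end{aligned}$$
The exponent is thus at least $\lambda u/((1+L)\psi(\lceil L\rceil))\ge\lambda/\beta$.

*Late firing, entropy schedule.* We use two levels.

- At level $d_1=2\lceil L\rceil+6\le d^*$, the threshold is at most $n_{d_1}p_1/2$. By (A2) with $S=\{y_1\}$, this level fails to fire with probability at most $\exp(-n_{d_1}p_1/8)$.
- The set $S=\{y:p(y)\ge2^{-2H}\}$ has at most $2^{2H}\le r_{d^*}$ elements, and $p(S)\ge1/2$ by Markov's inequality. At level $d^*$ the threshold is at most $n_{d^*}p(S)/2$, so this level fails to fire with probability at most $\exp(-n_{d^*}/16)$.

The event $\hat d>d^*$ requires both failures. Its exponent is at least the larger of the two exponents, hence at least their geometric mean. Since $d_1\sqrt{p_1}\le(2L+8)2^{-L/2}\le8$ and $d^*\le10(1+H)$, this mean is at least
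$$\frac{2^{14}\lambda\sqrt{p_1}}{12\,d_1d^*}\ge\frac{2^{14}\lambda p_1}{960(1+H)}\ge\frac{\lambda u}{1+H}\ge\frac\lambda\beta .$$

*Number of queries.* When $\hat d\le d^*$, the cost is at most $\sum_{d\le d^*}n_d$. This is at most $2^{15}\lambda+d^*$ under the entropy schedule. Under the depth schedule it is at most $\lambda(K+\Psi(\lceil L\rceil))/(1-\epsilon)+d^*$, and $\Psi(\lceil L\rceil)\le\Psi(\ell)+1$. This proves Theorem 9. ∎

## 5. Screening and Rejection

Once $\hat d$ is known, $O_\epsilon(\lambda)$ queries suffice to discard all classes that are noticeably lighter than the mode. The survivors have almost equal masses, so the cost of following them is governed by their number. We then reject them at the pace indicated by Lemma 7.

Given a current set $C$ of candidates, to *inspect* a sample means to ask whether it lies in $C$ and, if it does, to identify it by binary search.

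> **Algorithm 2: Budgeted Mode Search**
>
> **Data:** a target $\beta$ and parameters $\epsilon,\lambda$. Every step uses fresh samples.
>
> 1. Run the test of Lemma 8. If it outputs a class, return that class.
> 2. Run Algorithm 1 to obtain $\hat d$.
> 3. *Screening.* Ask $\hat d+5$ random questions about each of $n=\lceil340(K+1)\lambda/(\epsilon^2\hat d)\rceil$ samples. Let $N(y)$ count the samples whose answers are consistent with $y$. With $b=2^{-\hat d-5}$, set
> $$\hat p(y)=\frac{N(y)/n-b}{1-b},\qquad\pi=\frac{\max\hat p}{1-\epsilon},\qquad C_0=\{y:\hat p(y)\ge(1-2\epsilon)\max\hat p\}.$$
> Let $C=C_0$, $k_0=|C_0|$ and $h=\lceil\log_2k_0\rceil$. If $k_0=1$, return the only candidate.
> 4. *If $\beta$ is $\alpha_{\rm AS}$ or $\psi\alpha_{\rm TS}$.* Inspect $\lceil2\lambda/h\rceil$ samples and return the most frequent class of $C$.
> 5. *If $\beta$ is $\alpha_{\rm E}$ or $\psi\alpha_{\rm SE}$.* With $\hat d'=\max\{1,\hat d-K\}$, set
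> $$\mu=\frac\lambda{\psi(\hat d')},\qquad\kappa=\Big\lceil\frac1{\pi h}\Big\rceil,\qquad\nu_k=\Big\lceil\frac{\mu\,k}{2\pi h(k-1)^2}\Big\rceil .$$
> While $k=|C|$ exceeds $\kappa$, inspect samples until $\nu_k$ have been inspected since the start of this step, then remove from $C$ a class that is least frequent among them. Finally, inspect $\lceil\mu\rceil$ fresh samples and return the class of $C$ that is most frequent among these.
>
> Ties are broken arbitrarily. If $\pi\le0$ in step 3, return an arbitrary class.

**Theorem 10 (Upper bounds).** *Let $c=0,\frac12,1,\frac32$ for $\beta=\alpha_{\rm AS},\alpha_{\rm E},\psi\alpha_{\rm TS},\psi\alpha_{\rm SE}$ respectively. There are numbers $M=M(m,\epsilon)$ and*
$$B=(1+O(\epsilon))\,c\,\Psi(\ell)+O_\epsilon(1),$$
*independent of $p$ and $\lambda$, with the following property. For all large $\lambda$ and all $p\in\mathcal P_m$, Algorithm 2 returns $y_1$ within $B\lambda$ queries with probability at least*
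$$1-M\exp\big(-(1-O(\epsilon))\lambda/\beta(p)\big) .$$
*Consequently, $\rho_m(\beta)\le(1+O(\epsilon))\,c\,\Psi(\ell)+O_\epsilon(1)$.*

The last sentence follows by taking $\lambda=T/B$ and returning an arbitrary class if the budget runs out.

Theorem 1 follows from Theorems 5 and 10 with $\psi\equiv1$, by letting $m\to\infty$ and then $\epsilon\to0$. Theorem 2 follows in the same way, using $\rho_m(\psi\alpha_{\rm SE})\ge\rho_m(\psi\alpha_{\rm TS})$.

### 5.1 Proofs

If $u\ge16$, Lemma 8 proves Theorem 10. Assume $u<16$, and condition on a value of $\hat d$ with $L-5<\hat d\le d^*$.

**Lemma 11 (Screening).** *Step 3 makes $O_\epsilon(\lambda)$ queries. Outside a negligible event,*
$$y_1\in C_0,\qquad p(y)\ge(1-4\epsilon)p_1\ \text{ for all }y\in C_0,\qquad p_1\le\pi\le\frac{1+\epsilon}{1-\epsilon}p_1 .\tag{9}$$

*Proof.* The cost is $(\hat d+5)n=O_\epsilon(\lambda)$. We have $b\le\min\{p_1,1/2\}$, and $N(y)$ is binomial with success probability $b+(1-b)p(y)\le2p_1$. By (A1), (7) and (8), the probability that $N(y)/n$ deviates from its mean by more than $\epsilon p_1/2$ is at most
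$$2\exp(-n\epsilon^2p_1/20)\le2\exp\big(-(K+1)\lambda u/d^*\big)\le2e^{-\lambda/\beta} .$$
Outside a negligible event, we therefore have $|\hat p(y)-p(y)|\le\epsilon p_1$ for all $y$. The claims follow, since $(1-2\epsilon)(1+\epsilon)\le1-\epsilon$ and $(1-2\epsilon)(1-\epsilon)-\epsilon\ge1-4\epsilon$. ∎

Condition also on an outcome of step 3 that satisfies (9), with $k_0\ge2$. Since $k_0(1-4\epsilon)p_1\le1$,
$$\pi h\le\pi k_0\le2,\qquad h\le L+2,\qquad h\le(1+O(\epsilon))(1+L) .\tag{10}$$

Step 4 makes at most $(1+h)\lceil2\lambda/h\rceil=O(\lambda)$ queries. It inspects at least $\lambda/(1+L)$ samples, so by (A4) it errs with probability at most $me^{-\lambda/\alpha_{\rm TS}}$. This is negligible for both of its targets. Together with Theorem 9, it proves Theorem 10 for $\alpha_{\rm AS}$ and $\psi\alpha_{\rm TS}$.

It remains to study step 5. We have $\mu\le\lambda$. We also have $\mu/\alpha_{\rm SE}\ge\lambda/\beta$, because either $\psi\equiv1$ or $\hat d'\le\lceil L\rceil$.

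**Lemma 12 (Error of the rejection step).** *Step 5 errs with probability at most*
$$(2^m+m)\exp\big(-(1-O(\epsilon))\mu/\alpha_{\rm SE}\big) .$$

*Proof.* If $y_1$ reaches the final vote, then by (A4) it loses with probability at most $me^{-\mu\Delta_2^2}\le me^{-\mu/\alpha_{\rm SE}}$.

Suppose that $y_1$ is removed when $|C|=k$. All members of $C$ have been candidates throughout, so their counts among the first $\nu_k$ samples are exact. Hence, for some $S\subset C_0\setminus\{y_1\}$ with $|S|=k-1$,
$$\sum_{j\le\nu_k}X_j\le0,\qquad\text{where}\quad X_j=\mathbf 1\{Y_j=y_1\}-\frac{\mathbf 1\{Y_j\in S\}}{k-1} .\tag{11}$$
There are at most $2^m$ sets $S$ over all values of $k$, so it suffices to bound the probability of (11) for a fixed $S$.

Let $\nabla_i=p_1-p_i$, and let $\bar\nabla$ be the average of $\nabla_i$ over $y_i\in S$. Then
$$\mathbb EX_j=\bar\nabla\le4\epsilon p_1,\qquad\mathbb EX_j^2\le\frac k{k-1}\,p_1,\qquad|X_j|\le1 .$$
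By (A1), the probability of (11) is at most
$$\exp\Big(-(1-O(\epsilon))\,\nu_k\frac{(k-1)\bar\nabla^2}{2kp_1}\Big) .\tag{12}$$

For $y_i\in S$, the number $x=(\sqrt{p_1}-\sqrt{p_i})^2$ satisfies $x\le\nabla_i^2/(4p_i)$ and $x\le4\epsilon$. As $\Delta_i^2\le x/(1-x)$, we obtain $p_i\Delta_i^{-2}\ge(1-O(\epsilon))\,4p_1^2/\nabla_i^2$. By (6), (10) and Jensen's inequality,
$$\alpha_{\rm SE}\ge(1+L)\sum_{y_i\in S}p_i\Delta_i^{-2}\ge(1-O(\epsilon))\frac{4hp_1^2(k-1)}{\bar\nabla^2} .$$
The exponent in (12) is therefore at least
$$(1-O(\epsilon))\,\nu_k\frac{2hp_1(k-1)^2}{k\,\alpha_{\rm SE}}\ge(1-O(\epsilon))\frac{p_1}\pi\cdot\frac\mu{\alpha_{\rm SE}},$$
and (9) concludes the proof. ∎

**Lemma 13 (Cost of the rejection step).** *Outside a negligible event, step 5 makes at most $\frac{1+\epsilon}2\lambda\Psi(\ell)+O_\epsilon(\lambda)$ queries.*

*Proof.* Since $\nu_{\kappa+1}\le1+\mu/(\pi h\kappa)\le1+\mu$, at most $2\mu+2$ samples are inspected. If $V$ of them are found to lie in $C$, the cost is at most $2\mu+2+hV$.

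Let $k(j)$ be the size of $C$ when sample $j$ is inspected. This size is deterministic, and
$$\sum_jk(j)\le\sum_{\kappa<k\le k_0}\nu_k+\kappa(2\mu+2) .$$
By (10), $\pi h\kappa\le3$ and $k_0/\kappa\le2h$. In particular,
$$\sum_{\kappa<k\le k_0}\frac k{(k-1)^2}=\sum_{\kappa\le i<k_0}\Big(\frac1i+\frac1{i^2}\Big)\le3+\ln(2h) .$$
It follows that
$$W:=\pi h\sum_jk(j)\le\frac\mu2\ln h+8\mu+2h+6 .$$

Given the past, sample $j$ lies in $C$ with probability at most $\pi k(j)$. Hence
$$\mathbb Ee^{\epsilon V}\le\exp\big((e^\epsilon-1)W/h\big)\le\exp\big(\epsilon(1+\epsilon)W/h\big) .$$
By Markov's inequality, with $h\le2(1+L)$ and $u<16$,
$$\mathbb P\big(hV>(1+\epsilon)W+32\lambda/\epsilon\big)\le e^{-32\lambda/h}\le e^{-\lambda u/(1+L)} .$$
This is negligible by (6).

Finally, $h\le L+2\le\hat d+7\le(K+8)\hat d'$, and $\hat d'\le4\lceil\ell\rceil$. Since $\psi$ is nondecreasing, $\ln\hat d'/\psi(\hat d')\le\Psi(\hat d')$. Thus
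$$\mu\ln h\le\lambda\Psi(\hat d')+\lambda\ln(K+8)\le\lambda\Psi(\ell)+O_\epsilon(\lambda).\qquad∎$$

Adding the costs and failure probabilities of Lemma 8, Theorem 9 and Lemmas 11–13 proves Theorem 10 for $\alpha_{\rm E}$ and $\psi\alpha_{\rm SE}$. ∎

### Aside on Unknown Budgets

ACP point out that their elimination algorithms can be made to run forever. Any such algorithm, read after exactly $T$ queries, is subject to Theorem 5. So the rates $\alpha_{\rm E}$, $\alpha_{\rm TS}$ and $\alpha_{\rm SE}$ cannot hold at deterministic times with constants independent of $m$. This does not contradict the theorems of ACP, in which the number of queries depends on $p$.

Conversely, one can run Algorithm 2 with budgets $1,2,4,\dots$ and report the last completed run. This attains our upper bounds within a factor of $4$ without knowing $T$.

## Conclusion

Under a prescribed budget, the set elimination coefficient can be approached no closer than
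$$\mathbb P_p(\hat y\ne y_1)\le\exp\Big(-\frac{T-o(T)}{(\frac32+o_m(1))\,\ln\ln m\cdot\alpha_{\rm SE}(p)}\Big)\qquad\text{for all }p\in\mathcal P_m,$$
and Algorithm 2 attains this bound. Two thirds of the loss come from the unknown depth of the mode, and one third from the unknown number of close contenders.

These are statements about exponents, with $T\to\infty$ before $m\to\infty$. We have not optimized the prefactors, which are exponential in $m$, or the additive constants, which are large. With the depth schedule, the algorithm runs in time polynomial in $m$ and $T$. The entropy schedule searches over subsets of classes, and we do not give an efficient implementation of it.

## Appendix

### A.1 Concentration Inequalities

The first three bounds are classical (see Boucheron et al., 2013, Chapter 2).

**(A1)** If $X_j\le1$ are independent and $\sum_j\mathbb EX_j^2\le v$, then for $x>0$,
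$$\mathbb P\Big(\sum_j(X_j-\mathbb EX_j)\ge x\Big)\le\exp\Big(-\frac{x^2}{2v+2x/3}\Big) .$$

**(A2)** If $N$ is binomial and $v\ge\mathbb EN$, then $\mathbb P(N\ge2v)\le e^{-v/3}$ and $\mathbb P(N\le\mathbb EN/2)\le e^{-\mathbb EN/8}$.

**(A3)** If $N\sim\mathrm{Bin}(n,r)$ and $x\le r$, then $\mathbb P(N\le nx)\le e^{-n\,\mathrm{kl}(x,r)}$, where $\mathrm{kl}(x,r)=x\ln\frac xr+(1-x)\ln\frac{1-x}{1-r}$.

**(A4)** Among $n$ samples, a class $y_i$ with $i\ge2$ appears at least as often as $y_1$ with probability at most $e^{-n\Delta_i^2}$. This is the Chernoff bound used by ACP. It follows from
$$\inf_{t>0}\big(1-p_1-p_i+p_ie^t+p_1e^{-t}\big)=e^{-\Delta_i^2} .$$

### A.2 Proof of Lemma 8

Let $g=\lceil\ell\rceil$, and assign distinct vectors $v_y\in\mathbb F_2^g$ to the classes. Let $n$ be the least multiple of $2^g$ with $n\ge512\lambda$, and let $z_1,\dots,z_n$ cycle through $\mathbb F_2^g$. Query the bit $\langle z_j,v_{Y_j}\rangle$ for each $j\le n$.

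Let $X_y$ count the indices at which the answer differs from $\langle z_j,v_y\rangle$. The test outputs $y$ if $X_y\le n/8$, and abstains if there is no such class. Any two classes disagree on exactly $n/2$ of the questions, so at most one class qualifies. For the same reason, $\mathbb EX_y=(1-p(y))n/2$.

Suppose $u<16$. A class $y\ne y_1$ has $\mathbb EX_y\ge n/4$. By Hoeffding's inequality, it qualifies with probability at most $e^{-n/32}\le e^{-\lambda u}$.

Suppose $u\ge16$. The mode fails to qualify only if more than $n/8$ samples differ from it. This has probability at most $2^ne^{-un/8}\le e^{-un/16}\le e^{-\lambda u}$.

In both cases the failure is negligible, because $u\ge1/\beta$ by (6). ∎

## References

Acharya, J., Kairouz, P., Liu, Y. and Sun, Z. (2021). Estimating sparse discrete distributions under privacy and communication constraints. *ALT*.

Arnal, C., Cabannes, V. and Perchet, V. (2024). Mode estimation with partial feedback. arXiv:2402.13079. Extended abstract in *COLT*.

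Audibert, J.-Y., Bubeck, S. and Munos, R. (2010). Best arm identification in multi-armed bandits. *COLT*.

Balagopalan, K., Li, Y., Zhao, Y., Nguyen, T., Daitche, A., Nassif, H. and Jun, K.-S. (2026). Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972.

Barnes, L. P., Han, Y. and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*. arXiv:1902.02890.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Carpentier, A. and Locatelli, A. (2016). Tight (lower) bounds for the fixed budget best arm identification bandit problem. *COLT*.

Cormode, G. and Muthukrishnan, S. (2005). An improved data stream summary: the count-min sketch and its applications. *Journal of Algorithms*.

Degenne, R. (2023). On the existence of a complexity in fixed budget bandit identification. *COLT*.

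Elias, P. (1975). Universal codeword sets and representations of the integers. *IEEE Transactions on Information Theory*.

Goldberger, M. (2026). Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635.

Jain, S. A., Goenka, S., Bapna, D., Karamchandani, N. and Nair, J. (2021). Sequential community mode estimation. arXiv:2111.08535.

Komiyama, J., Tsuchiya, T. and Honda, J. (2022). Minimax optimal algorithms for fixed-budget best arm identification. *NeurIPS*.

Li, L., Jamieson, K., DeSalvo, G., Rostamizadeh, A. and Talwalkar, A. (2018). Hyperband: a novel bandit-based approach to hyperparameter optimization. *JMLR*.

Shah, D., Choudhury, T., Karamchandani, N. and Gopalan, A. (2020). Sequential mode estimation with oracle queries. *AAAI*. arXiv:1911.08197.

Wang, P.-A., Tzeng, R.-C. and Proutiere, A. (2023). Best arm identification with fixed budget: a large deviation perspective. *NeurIPS*. arXiv:2312.12137.
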